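# Tail Probabilities of Stochastic Minimum Spanning Trees, Matchings and Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that the minimum spanning tree (MST) of a stochastic network costs at most a budget $L$. Kamousi and Suri showed that this probability is NP-hard to approximate when nodes fail independently. We show that when *edges* fail it has a fully polynomial randomized approximation scheme (FPRAS), provided the survival probabilities of the unreliable edges are within a polynomial factor of one another. The graph, the nonnegative weights and the budget are arbitrary. This extends the FPRAS for all-terminal reliability from connectivity to connectivity within a budget.

We also obtain an FPRAS for independent edge weights that are exponential, or uniform on intervals $[0,b_e]$. We show that the Chernoff bound for the lower tail is tight within a factor $4n/p$ on every $n$-node graph whose edges survive with probability at least $p$. For unrestricted probabilities, we give a scheme whose error is measured at the budget $(1+\gamma)L$, for any fixed $\gamma>0$.

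The method also gives an FPRAS for the lower tail of the minimum perfect matching in a general graph with failing *nodes*, and for the upper tail of a flow linear program with failing unit-capacity terminal arcs. These two results assume that the probabilities of unreliable elements are inverse-polynomially bounded away from 0 and, for matchings, from 1. The upper tail of the MST remains NP-hard to approximate.

## 1 Introduction

An average says little about whether an uncertain system will meet a target. A planner with a fixed budget needs the probability that the budget suffices. When this probability is small, direct simulation almost never observes the event, and estimates of the first few moments do not determine even its order of magnitude. In this paper, we ask when such probabilities can be estimated with small *relative* error on worst-case inputs.

Let $G=(V,E)$ be an undirected *master graph* with $n$ nodes and $m$ edges, possibly parallel. Edge $e$ has a rational weight $w_e\ge0$ and is *active* independently with rational probability $p_e$. Let $H$ be the set of active edges. Let $\mathrm{MST}(H)$ be the cost of a minimum spanning tree of $(V,H)$, or $\infty$ if there is none. The *lower tail* at $L$ is
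$$\Pr[\mathrm{MST}(H)\le L].$$
For large $L$ this is the all-terminal reliability of $G$, so its exact computation is #P-hard [21].

Kamousi and Suri [15] raised the question of approximating MST tails, and answered it negatively for node failures. For stochastic linear programs they gave a sampling algorithm whose running time grows with the inverse of the probability being estimated. We show that for spanning trees with failing edges, and for several related problems, this dependence can be removed.

### 1.1 Our Results

An *$(\epsilon,\delta)$-approximation* has relative error at most $\epsilon$ with probability at least $1-\delta$. Throughout, *polynomial time* means polynomial in the binary input length, $1/\epsilon$ and $\log(1/\delta)$. Any further dependence is stated.

Our main result is an $(\epsilon,\delta)$-approximation of the lower tail. Its running time is polynomial also in the largest ratio between the survival probabilities of two unreliable edges (Theorem 2.1). It is therefore an FPRAS in the classical model with a common probability, however small, and whenever all probabilities are at least inverse-polynomial. The budget is not relaxed. We also prove that the Chernoff bound determines the tail within a factor $4n/p$ when every $p_e\ge p$ (Theorem 2.6).

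We then treat random edge weights. We cover discrete laws whose smallest value has at least inverse-polynomial probability, and a class of laws that includes the exponential and the uniform on $[0,b]$ (Theorem 3.1). For unrestricted failure probabilities and fixed $\gamma>0$, we achieve error $\epsilon\Pr[\mathrm{MST}(H)\le(1+\gamma)L]$ (Theorem 3.2).

In the node-failure model of [15], we approximate the lower tail of the minimum perfect matching when probabilities lie in $[p,1-p]\cup\{1\}$ (Theorem 4.1). We also approximate the upper tail of a flow linear program in which only unit-capacity terminal arcs fail, each surviving with probability at least $p$ (Theorem 5.1). Both running times are polynomial in $1/p$.

Finally, the upper tail of the MST is NP-hard to approximate under edge failures (Theorem 6.1). Theorem 2.1 extends to matroids given by an oracle, and there its restriction on the probabilities cannot be dropped (Theorem 6.2).

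### 1.2 Related Work

Kulkarni [18] and Alexopoulos and Jacobson [1] compute the distribution of the MST cost for exponential and discrete weights respectively, without polynomial time bounds. Emek, Korman and Shavitt [10] give an FPRAS for each fixed moment, and point to tail probabilities as a harder task. For stochastic points, Kamousi, Chan and Suri [14] and Huang and Li [13] approximate expected costs.

In network reliability, Karger [16] approximates the probability of disconnection, and Guo and Jerrum [12] that of connection. Recently, Feng, Fu and Guo [11] settled two-terminal reliability. OpenAI [20] and Chen and Liu [7] gave an FPRAS for counting common bases of two matroids, and the latter also estimate the probability that a random set contains a common base. These events carry no budget on the total weight. Celis et al. [5] count spanning trees under a polynomially bounded budget. Our event is a union over such trees, with exponentially large overlaps. We know of no earlier FPRAS for the lower tail with general weights, even when every $p_e=1/2$.

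Our estimator uses exponential tilting, a classical device in rare-event simulation. A tilt that gives the budget constraint constant probability is also used for counting knapsack solutions [6]. That the tilted laws for the MST can be sampled follows from Brändén and Huh [4] and Anari, Liu, Oveis Gharan and Vinzant [2]; see also Ardila-Mantilla et al. [3]. Our main step uses expansion a second time, to bound the loss in passing from the tilted law back to the tail. The splitting argument in Lemma 4.3 follows, as we recall it, the transport method of [20]. We prove that lemma in full and claim no originality for its method.

## 2 The Lower Tail of Stochastic MST in General Graphs

We delete edges of probability zero and scale the weights to integers. An edge is *sure* if $p_e=1$, and *unreliable* otherwise.

**Theorem 2.1.** *Let $\rho$ be the maximum of $p_e/p_f$ over unreliable edges $e,f$. For every $L$, an $(\epsilon,\delta)$-approximation of $\Pr[\mathrm{MST}(H)\le L]$ can be computed in time polynomial in the input length, $1/\epsilon$, $\log(1/\delta)$ and $\rho$.*

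We first describe an estimator for an abstract cost function, since it will be used again in later sections.

### 2.1 The Estimator

Let $U$ be a set of at most $m$ elements, each active independently with probability $p_e\in(0,1)$. Write $P$ for the law of the active set. Let $c:2^U\to\mathbb Z\cup\{\infty\}$ be finite on a nonempty family $\mathcal D$. Two members of $\mathcal D$ are *adjacent*, written $S\sim T$, if $|S\triangle T|=2$. For $z\in\mathbb R_{>0}^U$, put $z^S=\prod_{e\in S}z_e$.

For $\kappa\ge1$, call $c$ *$\kappa$-expanding* if every distribution $\pi(S)\propto z^Se^{-\lambda c(S)}$ on $\mathcal D$, with $\lambda\ge0$, satisfies
$$\operatorname{Var}_\pi g\le\kappa\sum_{S\sim T}\min\{\pi(S),\pi(T)\}\,(g(S)-g(T))^2\tag{1}$$
for all real functions $g$. The sum is over unordered pairs.

Let $A=\{S:c(S)\le L\}$, and let $A^+$ consist of $A$ and all sets adjacent to a member of $A$. Define
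$$Z(\lambda)=\sum_{S\in\mathcal D}P(S)e^{\lambda(L-c(S))},\qquad \pi_\lambda(S)=\frac{P(S)e^{\lambda(L-c(S))}}{Z(\lambda)}.$$
The inequality $P(A)\le Z(\lambda)$ is the Chernoff bound. Expansion gives a partial converse.

**Lemma 2.2.** *Let $c$ be $\kappa$-expanding. Suppose that $1/4\le\pi_\lambda(A)\le3/4$, or that $\lambda=0$ and $\pi_0(A)\ge1/4$. Then $Z(\lambda)\le4\kappa m^2P(A^+)$.*

*Proof.* In the second case, $Z(0)\le4P(A)$. In the first, apply (1) to the indicator of $A$, and charge each pair to its member outside $A$. This gives
$$\frac3{16}\le\frac{\kappa m^2}{2}\,\pi_\lambda(A^+\setminus A).$$
A set outside $A$ costs more than $L$, so it satisfies $\pi_\lambda(S)\le P(S)/Z(\lambda)$. The claim follows. □

For any family $B$, we have
$$P(A\cap B)=Z(\lambda)\;\mathbb E_{\pi_\lambda}\!\left[\mathbf 1_{A\cap B}(S)\,e^{\lambda(c(S)-L)}\right],\tag{2}$$
and the variable in brackets lies in $[0,1]$. The algorithm finds $\lambda$ as in Lemma 2.2 by bisection, and then estimates both factors of (2) by sampling. The details are in the appendix.

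**Lemma 2.3.** *Let $c$ be $\kappa$-expanding and computable in polynomial time, and suppose a minimizer of $c$ is given. Let membership in $B$ be decidable in polynomial time. In time polynomial also in $\kappa$, we can compute $R$ such that, with probability at least $1-\delta$,*
$$P(A\cap B)\le R\le P(A\cap B)+\epsilon P(A^+).$$

This lemma places no restriction on the probabilities.

### 2.2 The Analysis

Call $c$ an *exchange cost* if all members of $\mathcal D$ have the same size and the following holds. For all $S,T\in\mathcal D$ and $e\in S\setminus T$, some $f\in T\setminus S$ satisfies
$$c(S-e+f)+c(T+e-f)\le c(S)+c(T).\tag{3}$$
Up to sign, these are the valuated matroids. Write $\operatorname{ord}$ for the lowest exponent of $t$ in a Laurent polynomial, with $\operatorname{ord}0=\infty$. We use three known facts.

- **(F1)** [9] If $M$ is a matrix of full row rank whose entries are Laurent polynomials in $t$ over a field, the orders of its maximal minors form an exchange cost on the columns. An exchange cost can be minimized greedily, with polynomially many evaluations, from any set of finite cost.
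- **(F2)** [4] For an exchange cost, positive $z$ and $\lambda\ge0$, the polynomial $\sum_{S\in\mathcal D}z^Se^{-\lambda c(S)}x^S$ is *Lorentzian*, equivalently strongly log-concave. This property is preserved by derivatives in nonnegative directions and by setting variables to zero. A Lorentzian quadratic form has at most one positive eigenvalue.
- **(F3)** [2] Let $\pi$ be a distribution on $k$-sets with a strongly log-concave generating polynomial. Consider the walk that deletes a uniformly random element, and then picks a $k$-superset of the remainder with probability proportional to $\pi$. Its spectral gap is at least $1/k$.

In that walk, the stationary flow from $S$ to an adjacent $T$ is at most
$$\frac{\pi(S)\pi(T)}{k(\pi(S)+\pi(T))}\le\frac{\min\{\pi(S),\pi(T)\}}k.$$
Hence *every exchange cost is 1-expanding*.

Now let $E_1$ be the sure edges and $U$ the unreliable ones. For $S\subseteq U$, put $c_k(S)=\mathrm{MST}(E_1\cup S)$ if $|S|=k$, and $c_k(S)=\infty$ otherwise.

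**Lemma 2.4.** *Unless it is identically infinite, $c_k$ is an exchange cost, and it can be minimized in polynomial time.*

*Proof.* Put $K=|E_1|+k\ge n-1$. Delete one row from the signed incidence matrix of $G$, and multiply column $e$ by $t^{w_e}$. Append a matrix $Y$ with $K-n+1$ rows of distinct indeterminates. By Laplace expansion, the minor on a $K$-set $X$ of edges is
$$\sum_T\pm\,t^{w(T)}\det Y_{X\setminus T},$$
where $T$ ranges over the spanning trees contained in $X$. Different terms share no monomial, so the minor has order $\mathrm{MST}(X)$. Now (F1) gives (3), which is preserved on restricting to sets that contain $E_1$.

To start the greedy algorithm, connect the components of $E_1$ with as few edges as possible, and pad to size $k$. This also detects whether $c_k$ is identically infinite. □

Let $A_k$ and $A_k^+$ be the families defined by $c_k$. From now on, for spanning trees, $A$ and $A^+$ denote their disjoint unions over $k$. We identify $S$ with $H=E_1\cup S$, so $A$ is the event $\mathrm{MST}(H)\le L$.

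**Corollary 2.5.** *For arbitrary edge probabilities, the guarantee of Lemma 2.3 for these $A$ and $A^+$ can be achieved in polynomial time. Moreover, every $H\in A^+\setminus A$ has these properties:*

1. *$H+e\in A$ for some edge $e$ of $G$.*
2. *$H$ contains a spanning tree $T$ with an edge $f$ such that $w(T-f)\le L$.*

*Proof.* Run Lemma 2.3 for each $k$ with failure probability $\delta/(m+1)$, and add the results. Property 1 holds because $H$ is one swap away from $A$, and extra edges never increase the MST cost. For property 2, take a spanning tree of weight at most $L$ in $H+e$. It contains $e$, since $H\notin A$. As $H$ is connected, we can replace $e$ by an edge $f\in H$. □

*Proof of Theorem 2.1.* By Corollary 2.5, it suffices to show that $P(A^+)\le(1+2\rho m^2)P(A)$, and then to divide $\epsilon$ by this factor.

Suppose first that every unreliable edge has $p_e\le1/2$. Swapping $f$ for $e$ multiplies the probability of a set by
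$$\frac{p_e(1-p_f)}{p_f(1-p_e)}\le2\rho.$$
Each member of $A$ admits at most $m^2$ swaps, and the bound follows.

Otherwise every edge has $p_e>1/(2\rho)$. Then
$$\Pr[H+e\in A]=\Pr[H\in A\mid e\in H]\le2\rho P(A).$$
Property 1 and a union bound over $e$ complete the proof. □

**Remark.** The theorem holds for the minimum-weight base of any matroid given by a rank oracle. Indeed, the cost of $H$ is $w(E)$ minus the largest weight of a dual base containing $E\setminus H$. The latter is an $\mathrm M^\natural$-concave function of $E\setminus H$ [3, Example 1.3]. The negative of such a function satisfies (3) on sets of equal size [19]. This replaces the determinant in Lemma 2.4.

### 2.3 Tightness of the Chernoff Bound

The algorithm uses a separate tilt for each number of active edges. A single tilt already determines the tail within a small factor.

**Theorem 2.6.** *Suppose every $p_e\ge p$. Let $Z(\lambda)=\mathbb E\,e^{\lambda(L-\mathrm{MST}(H))}$, where disconnected outcomes contribute zero. For every $L$,*
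$$\frac p{4n}\,\inf_{\lambda\ge0}Z(\lambda)\le\Pr[\mathrm{MST}(H)\le L]\le\inf_{\lambda\ge0}Z(\lambda).$$

Here $\pi_\lambda$ denotes the tilted law on all connected outcomes. We need the following lemma, which is proved in the appendix.

**Lemma 2.7.** *For $\lambda>0$ and every function $g$,*
$$\operatorname{Var}_{\pi_\lambda}g\le\sum_H\pi_\lambda(H)\sum_{e\notin H}(g(H+e)-g(H))^2.$$

*Proof of Theorem 2.6.* The upper bound is Markov's inequality. If $A$ is empty, the infimum is zero. If $\pi_0(A)\ge1/2$, then $Z(0)\le2P(A)$. Otherwise, since $\pi_\lambda(A)\to1$ as $\lambda\to\infty$, some $\lambda>0$ has $\pi_\lambda(A)=1/2$.

Apply Lemma 2.7 to the indicator of $A$, and use $\pi_\lambda\le P/Z(\lambda)$ outside $A$. We obtain
$$\frac{Z(\lambda)}4\le\sum_{H\in A}\ \sum_{e\in H\cap U:\ H-e\notin A}P(H-e).$$
Every edge in the inner sum belongs to every minimum spanning tree of $H$, so there are fewer than $n$ of them. Each term is at most $P(H)/p$. □

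## 3 Stochastic MSTs with Other Distributions

We now give each edge an independent random weight $X_e\in[0,\infty]$, with distribution function $F_e$.

**Theorem 3.1.** *For $L>0$, an $(\epsilon,\delta)$-approximation of $\Pr[\mathrm{MST}(X)\le L]$ can be computed in polynomial time in each of these cases.*

*(a) Every $X_e$ has an explicitly given finite distribution, and takes its smallest value with probability at least $p$. The time is then polynomial also in $1/p$.*

*(b) For a fixed constant $\alpha\ge1$, every edge satisfies $F_e(at)\le a^\alpha F_e(t)$ for all $a\ge1$ and $t\ge0$. Also, $F_e$ can be evaluated at rational points to any relative error $\eta$, in time polynomial in the input length and $1/\eta$.*

Every concave distribution function on $[0,\infty)$ satisfies the inequality with $\alpha=1$. Thus (b) covers exponential weights with arbitrary rational rates, and uniform weights on arbitrary rational intervals $[0,b_e]$.

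*Proof.* As in [10], we simulate a finite distribution by parallel edges. For finite values $a_1<a_2<\cdots$, copy $j$ has weight $a_j$ and is active with probability $\Pr[X_e=a_j\mid X_e\ge a_j]$. The weight of the lightest active copy is then distributed as $X_e$.

(a) Activating the first copy of an edge helps at least as much as activating any other. Property 1 therefore gives $P(A^+)\le(1+m/p)P(A)$, as in the proof of Theorem 2.1.

(b) We use a comparison principle. Suppose $X'$ has independent coordinates, and $\Pr[X'_e\le t]\le\beta_eF_e(t)$ for all $t$, where $\beta_e\ge1$. Then every closed decreasing event is at most $\prod_e\beta_e$ times as likely for $X'$ as for $X$. To see this, replace the coordinates one at a time. Given the others, the event is empty or has the form $x_e\le t$.

Write $q=\Pr[\mathrm{MST}(X)\le L]$ and $N=\lceil10\alpha mn/\epsilon\rceil$. Round each $X_e\le L$ up to a multiple of $L/N$, and replace larger values by $\infty$. Apply Corollary 2.5 to the resulting parallel edges. Its event $A$ implies $\mathrm{MST}(X)\le L$, and is implied by $\mathrm{MST}(X)\le(1-n/N)L$. Comparison with $X'=(1-n/N)X$ gives
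$$(1-n/N)^{\alpha m}q\le P(A)\le q.$$

On $A^+\setminus A$, property 2 supplies a tree $T$ and an edge $f$ with $X(T-f)\le L$ and $X_f\le L$. Form $X'$ by dividing $X_f$ by $m$, and then dividing all weights by $1+1/m$. Then $\mathrm{MST}(X')\le L$. Comparison and a union bound over $f$ give
$$P(A^+\setminus A)\le m\cdot m^\alpha(1+1/m)^{\alpha m}q\le e^\alpha m^{\alpha+1}q.$$
So the error of Corollary 2.5 can be made a small fraction of $q$.

It remains to use rational probabilities. Approximate the grid values of each $F_e$ to relative error $\epsilon/(10m)$, take running maxima, and cap them at 1. The event $A$ and the event in property 2 are decreasing in the weights. By comparison, their probabilities change by a factor $1\pm O(\epsilon)$. Rescaling $\epsilon$ finishes the proof. □

With no assumption on the probabilities, we can still bound the error by the tail at a slightly larger budget.

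**Theorem 3.2.** *Fix $\gamma>0$. For arbitrary edge probabilities and $L\ge0$, we can compute in polynomial time a number $R$ such that, with probability at least $1-\delta$,*
$$0\le R-\Pr[\mathrm{MST}(H)\le L]\le\epsilon\Pr[\mathrm{MST}(H)\le(1+\gamma)L].$$

*Proof.* Call an edge *heavy* if its weight exceeds $\gamma L$. Make minimum spanning trees unique by a fixed rule for ties. Partition the event $\mathrm{MST}(H)\le L$ according to the forest $F$ of heavy edges in the tree. There are at most $(m+1)^{1/\gamma}$ choices with $w(F)\le L$.

For each choice, condition on $F$ being active and contract it. Turn the other heavy edges into loops, and use the budget $L-w(F)$. Let $B$ be the part of the original event indexed by $F$. It is contained in the event $A$ of the new instance.

By property 2, every outcome in the new $A^+$ has original MST cost at most $(1+\gamma)L$. Apply Corollary 2.5 with accuracy $\epsilon/(m+1)^{1/\gamma}$ and correspondingly reduced failure probability. Multiply each estimate by $\prod_{e\in F}p_e$, and sum over $F$. □

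## 4 Stochastic Matchings with Failing Nodes

We turn to the model of [15], where $H$ is the subgraph induced by independently active nodes. Let $\mathrm{PM}(H)$ be the minimum weight of a perfect matching of $H$, or $\infty$ if there is none. Let $\mathrm{MM}(H)$ be the maximum weight of any matching.

**Theorem 4.1.** *Let $G$ be any graph with rational edge weights, and let each node probability lie in $[p,1-p]\cup\{1\}$. Both $\Pr[\mathrm{PM}(H)\le L]$ and $\Pr[\mathrm{MM}(H)\ge L]$ have $(\epsilon,\delta)$-approximations computable in time polynomial also in $1/p$.*

Assume that $G$ is simple, the weights are integers, and $V=\{1,\dots,n\}$. Put $c(S)=\mathrm{PM}(G[S])$. This is not an exchange cost, so we prove its expansion separately.

**Lemma 4.2.** *The function $c$ is $4n^4$-expanding.*

### 4.1 The Construction

Fix $z$ and $\lambda>0$; the case $\lambda=0$ follows by continuity. Put $\omega(S)=z^Se^{-\lambda c(S)}$, which is zero when $c(S)=\infty$.

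Let $M$ be the skew-symmetric matrix with $M_{uv}=y_{uv}t^{w_{uv}}$ for each edge $uv$ with $u<v$, where the $y_{uv}$ are indeterminates. Nonedges give zero entries. The Pfaffian of $M[S,S]$ has order $c(S)$.

Label the columns of $[\,\mathrm{Id}\mid M\,]$ by $1,\dots,n,1',\dots,n'$, and call $\{v,v'\}$ *slot* $v$. For a set $X$ of $n$ columns, let $I=\{v:v\notin X\}$ and $J=\{v:v'\in X\}$. Its minor is $\pm\det M[I,J]$. Define
$$W(X)=\left(z^Iz^Je^{-\lambda\operatorname{ord}\det M[I,J]}\right)^{1/2}.$$
Since $z^I=z^V/z^{X\cap V}$, facts (F1) and (F2) show that $\Phi=\sum_XW(X)x^X$ is Lorentzian.

We need the weights of two kinds of sets. First, if $X$ meets every slot once, then $I=J=S$ for some $S$. A skew-symmetric determinant is the square of the Pfaffian, so $W(X)=\omega(S)$. In this case put $\varphi(X)=S$.

Second, suppose $X$ misses slot $s$, contains slot $i$, and meets every other slot once. Then $I=R+s$ and $J=R+i$ for some $R\subseteq V\setminus\{s,i\}$. Let $S,T$ be the two sets of even size that agree with $R$ outside $\{s,i\}$. Cayley's identity [17] states that
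$$\det M[R+s,R+i]=\pm\operatorname{Pf}M[S,S]\;\operatorname{Pf}M[T,T].$$
Therefore
$$W(X)=\sqrt{\omega(S)\omega(T)}.\tag{4}$$
Let $\varphi(X)$ be whichever of $S,T$ has larger $\omega$, with ties broken arbitrarily. For both kinds of sets, $W(X)\le\omega(\varphi(X))$.

### 4.2 The Analysis

Given $g$ on $\mathcal D$, extend it arbitrarily to all subsets of $V$, and put $g(X)=g(\varphi(X))$. Fix a slot $s$, with elements $a,b$. Fix also a choice $\sigma$ of one element from each earlier slot.

A *stem* $Y$ consists of $\sigma$ and one element from each slot after $s$. Put $Y^a=Y+a$ and $Y^b=Y+b$. For $i>s$, let $Y^i$ be $Y$ together with its missing element of slot $i$. Define
$$D(Y)=\sum_{\{i,j\}}\min\{W(Y^i),W(Y^j)\}\,(g(Y^i)-g(Y^j))^2,$$
where $i,j$ range over $\{a,b,s+1,\dots,n\}$.

Let $Z_a=\sum_YW(Y^a)$, and let $\bar g_a$ be the corresponding weighted mean of $g(Y^a)$. Define $Z_b,\bar g_b$ in the same way. For $u>s$, let $N_u$ be the total weight of the sets that contain $\sigma$ and slot $s$, miss slot $u$, and meet every other slot once. The next lemma is proved in the appendix.

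**Lemma 4.3.** *If $Z_a,Z_b>0$, then*
$$Z_aZ_b(\bar g_a-\bar g_b)^2\le\Big(Z_a+Z_b+2\sum_{u>s}N_u\Big)\sum_YD(Y).$$

*Proof of Lemma 4.2.* The sets counted by $N_u$ give disjoint pairs $\{S,T\}$ in (4), all consistent with $\sigma$. The inequality of arithmetic and geometric means yields $2N_u\le Z_a+Z_b$. Hence
$$\frac{Z_aZ_b}{Z_a+Z_b}(\bar g_a-\bar g_b)^2\le n\sum_YD(Y).$$
Sum over all $s$ and $\sigma$ with $Z_aZ_b>0$. By the law of total variance, revealing the nodes in order, the left sides sum to $\big(\sum_S\omega(S)\big)\operatorname{Var}_\pi g$.

Consider a nonzero term of $D(Y)$, and put $S=\varphi(Y^i)$ and $T=\varphi(Y^j)$. These are distinct even sets of finite cost. They can differ only at $s$ and at those of $i,j$ that are nodes, so they are adjacent. The term is at most
$$\min\{\omega(S),\omega(T)\}\,(g(S)-g(T))^2.$$
Given $S$ and $T$, the term is determined by $s$, the ordered pair $(i,j)$, and the element of $Y$ in slot $i$ if $i$ is a node. There are at most $n\cdot n(n+1)\cdot2\le4n^3$ choices. This proves (1) with $\kappa=4n^4$. □

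*Proof of Theorem 4.1.* Let $V_1$ be the nodes of probability 1. A weighted matching algorithm finds a cheapest matching that covers $V_1$. If there is none, the first probability is zero. Otherwise its node set minimizes $c$ among sets containing $V_1$.

Let $z_v$ tend to infinity at a common rate for $v\in V_1$. In the limit, (1) shows that the restriction of $c$ to these sets is still $4n^4$-expanding. Changing the states of two unreliable nodes multiplies a probability by at most $p^{-2}$, so $P(A^+)\le(1+n^2/p^2)P(A)$. Lemma 2.3 now gives the first result.

For the second, negate the weights and add $n$ or $n+1$ new nodes of probability 1. Join each new node to every other node by an edge of weight zero. In each outcome, exactly one of these two graphs has an even number of active nodes, and its minimum perfect matching costs $-\mathrm{MM}(H)$. Add the two lower tails at $-L$. □

## 5 Stochastic Flows and Linear Programming

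Consider a directed network with terminals $s,t$, integer capacities and rational profits $a_e$. We maximize $\sum_ea_ef_e$ over nonnegative flows that obey the capacities and are conserved outside $\{s,t\}$. Maximum flow is a special case. As in [15], the failure of arc $e$ adds the constraint $f_e\le0$. Let $\mathrm{OPT}$ be the resulting optimum.

**Theorem 5.1.** *Suppose every unreliable arc has capacity 1, leaves $s$ or enters $t$, and is active independently with probability at least $p$. Then $\Pr[\mathrm{OPT}\ge L]$ has an $(\epsilon,\delta)$-approximation computable in time polynomial also in $1/p$.*

*Proof.* Scale the profits to integers, and merge $s$ and $t$ into a node $r$. Replace each unreliable arc $e$ by a node $x_e$ and two unit-capacity arcs, as follows.

- If $e$ left $s$ and is now $(r,v)$, use $(x_e,v)$ with profit $a_e$ and $(x_e,r)$ with profit 0. Require net outflow 1 at $x_e$ if $e$ is active, and 0 otherwise.
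- Otherwise $e=(v,r)$. Use $(v,x_e)$ with profit $a_e$ and $(r,x_e)$ with profit 0. Require net outflow $-1$ if $e$ is active, and 0 otherwise.

This preserves the optimum. Let $S$ consist of the active arcs of the first kind and the failed arcs of the second. Its elements occur independently, and the required outflows equal $\mathbf 1_S$ plus a fixed vector.

We claim that $-\mathrm{OPT}$ is an exchange cost on the sets of each size. Let $f,f'$ be optimal integer flows for $S,T$ with $|S|=|T|$, and let $e\in S\setminus T$. The difference $f-f'$ has net outflow $+1$ at the nodes of $S\setminus T$, $-1$ at those of $T\setminus S$, and zero elsewhere, including at $r$.

Decompose $f-f'$ into unit paths and cycles that agree with it in sign. One path $h$ leads from $x_e$ to some $x_{e'}$ with $e'\in T\setminus S$. The flows $f-h$ and $f'+h$ lie coordinatewise between $f$ and $f'$. They are feasible for $S-e+e'$ and $T+e-e'$, and their total profit is unchanged. This proves (3).

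Apply Lemma 2.3 to each size. Activating arcs cannot reduce the optimum, so every outcome in $A^+\setminus A$ enters $A$ when some two arcs are made active. Thus $P(A^+)\le(1+m^2/p^2)P(A)$, where $m$ is the number of arcs. □

## 6 Hardness of Tail Approximation

The direction of the tail in Theorem 2.1 matters. The following proof uses the standard connection between cliques and cuts into many parts.

**Theorem 6.1.** *For every fixed $0<\eta<1$, it is NP-hard to approximate $\Pr[\mathrm{MST}(H)\ge L]$ within a factor $2^{m^{1-\eta}}$. This holds for multigraphs with edge weights in $\{0,1\}$ and edge probabilities in $\{1/2,1\}$.*

*Proof.* Let $(G_0,k)$ be an instance of Clique with $n$ nodes and $m_0\ge\binom k2$ edges. Replace each edge by $N$ parallel copies of weight 0 and probability $1/2$. Add a spanning tree of sure edges of weight 1. The MST cost is one less than the number of components in the surviving subgraph of $G_0$.

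A simple graph with at least $n-k+1$ components has at most $\binom k2$ edges. Equality requires a $k$-clique together with isolated nodes. Put $L=n-k$ and $b=m_0-\binom k2$.

If $G_0$ has a $k$-clique, the tail is at least $2^{-Nb}$. Otherwise at least $b+1$ edges of $G_0$ must lose all their copies, and the tail is at most $2^{m_0-N(b+1)}$. Since $m=Nm_0+n-1$, a polynomially large $N$ makes $N-m_0>2m^{1-\eta}$. This separates the two cases. □

Our last result adapts a construction of Doron-Arad, Kulik and Shachnai [8].

**Theorem 6.2.** *For $m$-element matroids given by a rank oracle, with unrestricted probabilities, approximating the lower tail within a constant factor requires $2^{\Omega(m)}$ queries. This holds for randomized algorithms, weights at most $m$, and probabilities of $O(m^2)$ bits.*

*Proof.* Let $m=2k$ be large. Give element $e\in\{1,\dots,m\}$ weight $e$ and probability $2^{-2m(m+1-e)}$. Choose $L$ so that the family $\mathcal F$ of $k$-sets of weight $L$ has at least $\binom mk/m^2$ members.

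No two members of $\mathcal F$ differ by one swap. Removing any subfamily of $\mathcal F$ from the $k$-sets therefore leaves the bases of a sparse paving matroid. Let $M_0$ omit all of $\mathcal F$, and let $M_X$ omit all except $X$. Their rank oracles differ only at $X$, so distinguishing them for a random $X$ takes $\Omega(|\mathcal F|)$ queries.

Put $q=2^{-2m(k(m+1)-L)}$. In $M_X$ the tail is at least $q$, the probability that all of $X$ is active. In $M_0$ a base within the budget has weight at most $L-1$, so the tail is at most $2^m\cdot2^{-2m}q$. □

## 7 Closing Remarks

Our algorithms rest on one observation. If the tilted laws of a cost function expand, then a balanced tilt puts noticeable mass within one move of the budget. The tail can then be approximated whenever that one move has only a polynomial effect on its probability.

We have not obtained an FPRAS at the exact budget for graphs with unrestricted edge probabilities. Theorem 3.2 handles that case only with error measured at a larger budget. By Theorem 6.2, a solution would have to use more about graphs than the matroid axioms.

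## A Proofs

**Proof of Lemma 2.3:**

We may assume $|U|\ge2$. Let $S_0$ be the given minimizer. If $c(S_0)>L$, return zero. Otherwise take $C\ge1$ of polynomial bit length with $|c|\le C$ on $\mathcal D$. Take also a polynomially bounded integer $b\ge\ln(1/P(S_0))$.

*Sampling.* For $j\ge0$, define
$$Z_j=\sum_{S\in\mathcal D}P(S)e^{\lambda(L-c(S))}(1+1/m)^{-j|S\triangle S_0|},$$
and let $\pi_{\lambda,j}$ be proportional to the summands. Thus $\pi_{\lambda,0}=\pi_\lambda$. Each of these laws has the form required in (1). Since $S_0$ minimizes $c$, each gives $S_0$ probability at least $P(S_0)\ge e^{-b}$.

Use the lazy Metropolis chain that proposes to flip two uniformly chosen distinct elements. By (1), its spectral gap is at least $1/(\kappa m^2)$. From $S_0$, it comes within total variation distance $\zeta$ in $O(\kappa m^2(b+\log(1/\zeta)))$ steps. Acceptance probabilities are needed only to polynomially many bits of absolute precision. We take polynomially many samples in all, so these errors can be absorbed into $\delta$.

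*Choosing the tilt.* Put $q(\lambda)=\pi_\lambda(A)$. Then $|q'(\lambda)|=|\operatorname{Cov}_{\pi_\lambda}(\mathbf 1_A,c)|\le C$. Every set outside $A$ costs at least $c(S_0)+1$, so $q(b+2)\ge1-e^{-2}$.

Estimate values of $q$ within $1/8$. If the estimate at 0 is at least $1/2$, choose $\lambda=0$. Otherwise bisect $[0,b+2]$, keeping an estimate below $1/2$ at the left end and at least $1/2$ at the right. Stop when the length is at most $1/(8C)$. The right end then has $3/8\le q\le3/4$, and we choose it. In either case Lemma 2.2 applies.

*Estimating $Z(\lambda)=Z_0$.* The ratio $Z_{j+1}/Z_j$ is the mean under $\pi_{\lambda,j}$ of $(1+1/m)^{-|S\triangle S_0|}$, which lies in $[1/e,1]$. For $J=2m(b+1)$ we have $(1+1/m)^{-J}\le e^{-b}$, so $\pi_{\lambda,J}(S_0)\ge1/2$. Also,
$$Z_J=\frac{P(S_0)e^{\lambda(L-c(S_0))}}{\pi_{\lambda,J}(S_0)}.$$
The numerator lies between $e^{-b}$ and $Z(\lambda)\le4\kappa m^2$, so it can be evaluated to small relative error in polynomial time. By Hoeffding's inequality, polynomially many samples estimate the denominator and all $J$ ratios to any inverse-polynomial relative error.

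*The output.* Put $\eta=\epsilon/(12\kappa m^2)$, and let $\mu\in[0,1]$ be the expectation in (2). By shifting our estimates slightly upward, we obtain $\hat Z\in[Z_0,(1+\eta)Z_0]$ and $\hat\mu\in[\mu,\mu+\eta]$. Return $R=\hat Z\hat\mu$. Then
$$0\le R-Z_0\mu\le3\eta Z_0\le\epsilon P(A^+).\qquad\square$$

**Proof of Lemma 2.7:**

We use a known criterion. Let $\pi$ be supported on a family closed under adding elements. For $H$ in the support, index a matrix by the elements $e\in H$ with $\pi(H-e)>0$, and set
$$K_H(e,e)=1,\qquad K_H(e,f)=1-\frac{\pi(H)\pi(H-e-f)}{\pi(H-e)\pi(H-f)}\quad(e\ne f).$$
If every $K_H$ is positive semidefinite, then $\pi$ satisfies the inequality of the lemma. This is [7, Theorem 1.14], applied to the complementary sets with a constant second measure and curvatures 0 and 1.

We check the condition for $\pi_\lambda$, with the unreliable edges as elements. The check is an instance of the ultrametric structure used in [3]. Put
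$$\Delta(e,f)=\mathrm{MST}(H-e-f)-\mathrm{MST}(H-e)-\mathrm{MST}(H-f)+\mathrm{MST}(H)$$
for $e\ne f$, and $\Delta(e,e)=\infty$. Then $K_H(e,f)=1-e^{-\lambda\Delta(e,f)}$.

Let $H_t$ consist of the edges of $H$ of weight at most $t$. By Kruskal's algorithm,
$$\mathrm{MST}(H)=\int_0^\infty\big(\operatorname{comp}(H_t)-1\big)\,dt,$$
where $\operatorname{comp}$ counts components. Hence $\Delta(e,f)$ is the measure of the times $t$ at which $\{e,f\}$ is a minimal cut of $H_t$. These are the times at which $e$ and $f$ lie on the same nonempty collection of cycles of $H_t$.

Let $\tau_e$ be the first time at which $e$ lies on a cycle. It is finite because $H-e$ is connected. If the condition just described holds at $t$, then $\tau_e=\tau_f$ and it holds throughout $[\tau_e,t]$. So, for $s\ge0$, we have $\Delta(e,f)>s$ exactly when $\tau_e=\tau_f$ and $e,f$ lie on the same cycles of $H_{\tau_e+s}$.

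This is an equivalence relation, and its indicator matrix is positive semidefinite. So is
$$K_H=\int_0^\infty\lambda e^{-\lambda s}\,\mathbf 1[\Delta>s]\,ds.\qquad\square$$

**Proof of Lemma 4.3:**

We prove the inequality for arbitrary fixed values $g(Y^i)$. We may assume that all $W(X)$ are positive. Indeed, replace $M$ by $M+t^NM'$, where $M'$ is a matrix of new indeterminates. All minors become nonzero, $\Phi$ remains Lorentzian, and the weights converge to the original ones as $N\to\infty$. The argument below does not use skew-symmetry.

We split the family of stems according to its choices in slots $s+1,\dots,n$, in that order. Each current family $\mathcal Y$ carries a coefficient $h_i$ for $i\in\{a,b\}$ and for each slot $i$ already split. For these indices put $Z_i(\mathcal Y)=\sum_{Y\in\mathcal Y}W(Y^i)$. We maintain the balance condition
$$\sum_ih_iZ_i(\mathcal Y)=0.\tag{5}$$
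Initially there is one family, with $h_a=1/Z_a$ and $h_b=-1/Z_b$.

We track three quantities for each family:
$$\Gamma=\sum_ih_i\sum_{Y\in\mathcal Y}W(Y^i)g(Y^i),\qquad \mathcal E=\sum_ih_i^2Z_i(\mathcal Y),\qquad C_u=\sum_{\{i,j\}}h_ih_jN_u^{ij}.$$
Here $u$ is any unsplit slot after $s$. For $i\ne j$, the number $N_u^{ij}$ is the total weight of the distinct sets obtained by deleting slot $u$ from $Y^i\cup Y^j$, over $Y\in\mathcal Y$. The initial values are
$$\Gamma=\bar g_a-\bar g_b,\qquad \mathcal E=\frac1{Z_a}+\frac1{Z_b},\qquad C_u=-\frac{N_u}{Z_aZ_b}.$$

*One split.* Split $\mathcal Y$ at slot $l$ into $\mathcal Y'$ and $\mathcal Y''$. Both inherit the old coefficients. They give the same sets $Y^l$, and so have a common value $Z_l$. Put $\beta=\sum_ih_iZ_i(\mathcal Y')$, summing over the old indices. By (5), the corresponding sum for $\mathcal Y''$ is $-\beta$.

Set $h_l=-\beta/Z_l$ in $\mathcal Y'$ and $h_l=\beta/Z_l$ in $\mathcal Y''$. This restores (5) in both. In $\Gamma$, and in $C_u$ for $u>l$, the new terms cancel between the two families. The totals of these quantities are therefore unchanged. The total of $\mathcal E$ increases by $2\beta^2/Z_l$.

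*Bounding the increase.* Differentiate $\Phi$ by the fixed element of each slot before $l$ other than $s$. Set the remaining variables of the slots before $s$ to zero. For each slot $u>l$, apply $\partial_u+\partial_{u'}$ and then set both its variables to zero.

Write $\xi_i$ for the remaining variable of each old index $i$, and $x,y$ for the variables of slot $l$. The result is the quadratic form
$$Q(\xi,x,y)=\sum_{\{i,j\}}N_l^{ij}\xi_i\xi_j+x\sum_iZ_i(\mathcal Y')\xi_i+y\sum_iZ_i(\mathcal Y'')\xi_i+Z_lxy.$$
By (F2), it has at most one positive eigenvalue.

Since $Q(0,1,1)>0$, the form is nonpositive on every vector that is $Q$-orthogonal to $(0,1,1)$. One such vector is $(h,\beta/Z_l,-\beta/Z_l)$, because both $\partial_xQ$ and $\partial_yQ$ vanish there. Its value is $C_l+\beta^2/Z_l$. The increase in $\mathcal E$ is thus at most $-2C_l$.

Just before slot $l$ is split, the total of $C_l$ over all families still has its initial value. The final total of $\mathcal E$ therefore satisfies
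$$\mathcal E_{\rm final}\le\frac{Z_a+Z_b+2\sum_{u>s}N_u}{Z_aZ_b}.\tag{6}$$

*Conclusion.* At the end, each family is a single stem $Y$, with coefficients $h_i^Y$. Let $g_Y$ be the value of $g$ at a heaviest set $Y^i$. Conservation of $\Gamma$, together with (5), gives
$$\bar g_a-\bar g_b=\sum_Y\sum_ih_i^YW(Y^i)\,(g(Y^i)-g_Y).$$
By the Cauchy–Schwarz inequality and the choice of $g_Y$,
$$(\bar g_a-\bar g_b)^2\le\mathcal E_{\rm final}\sum_Y\sum_iW(Y^i)(g(Y^i)-g_Y)^2\le\mathcal E_{\rm final}\sum_YD(Y).$$
Substituting (6) proves the lemma. □
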